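# Multilevel Monte Carlo learning with a bounded number of simulations per path

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilevel Monte Carlo learning approximates the price map of a parametric stochastic differential equation (SDE) from training data in which each Brownian path is simulated at most twice, at one input and two step-widths. We ask how often a path must be reused if the whole map, in $d$ parameters, is to be learned at the cost $\mathcal O(\epsilon^{-2})$ of a single price. For the Milstein scheme and smooth payoffs, we determine the exact order of the complexity for every number $q$ of simulations per path. The cost $\mathcal O(\epsilon^{-2})$ is attainable if and only if $q\ge 2+\lceil 2d/3\rceil$. For Lipschitz payoffs on multi-factor underlyings a finite threshold still exists, but it equals $4^{d+\mathcal O(\log d)}$. It is exponential in $d$ even for the call payoff. The lower bounds hold for all adaptive methods that learn from the simulated values, whatever network and optimizer they use.

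**Keywords:** multilevel Monte Carlo, learning, common random numbers, coupling number, computational complexity

## 1 Introduction

Let $S$ solve an SDE in $\mathbb R^D$ that depends on an input $y\in Y=[0,1]^d$,

$$\mathrm dS=\mu(S,t,y)\,\mathrm dt+\sum_{i=1}^D\sigma_i(S,t,y)\,\mathrm dW^i,\qquad S(0)=s_0(y),\quad 0<t\le1. \tag{1.1}$$

A variable maturity can be absorbed into the coefficients. Given a smooth underlying $U(y)=G(S(1),y)$ and a payoff function $V:\mathbb R\to\mathbb R$, the object to be learned is the price map

$$\bar P:y\mapsto\mathbb E[V(U(y))].$$

Put $\sigma_{ik}=(\partial_x\sigma_k)\sigma_i$ and assume commutative noise, $\sigma_{ik}=\sigma_{ki}$. The Milstein scheme with step-width $h=2^{-l}$ reads

$$\hat S_{n+1}=\hat S_n+\mu h+\sum_i\sigma_i\Delta W_n^i+\frac12\sum_{i,k}\sigma_{ik}\big(\Delta W^i_n\Delta W^k_n-h1_{i=k}\big), \tag{1.2}$$

with coefficients evaluated at $(\hat S_n,nh,y)$. It yields an approximation $U_l(y)$ at cost $2^l$. For one fixed $y$, Giles (2008a,b) reaches accuracy $\epsilon$ at cost $\mathcal O(\epsilon^{-2})$ by averaging the *level estimators* $V(U_l(y))-V(U_{l-1}(y))$. Each of them runs two simulations on one Brownian path.

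Gerstner, Harrach, Roth and Simon (2021) carry this over to the whole map. Building on Beck et al. (2021), they train one network per level on level estimators at random inputs, with a fresh path for each input. Under assumptions on the training errors, their best complexity bound is $\mathcal O(\epsilon^{-3})$. They ask whether several paths per input would help, a question also studied by Alfonsi et al. (2022) and Detering et al. (2025).

We ask the transposed question. **Two simulations per path suffice for one price. How many are needed to learn a $d$-parameter price map at the same order of cost?**

Some reuse across inputs is known to help. Multilevel parametric integration (Heinrich and Sindambiwe, 1999; Heinrich, 2001) evaluates a sample on entire grids of inputs, and De Angelis, Giles and Reisinger (2024) extend it to SDEs through the multi-index decomposition of Haji-Ali et al. (2014). In these methods the number of simulations on one path grows as $\epsilon\to0$. The same is true of the number of observations per curve in the root-$n$ regime of Cai and Yuan (2011), where there is measurement noise. Derivative data also improve on the regression rates of Stone (1982), see Hall and Yatchew (2007) and Dai (2022), and Huge and Savine (2020) train pricing networks on such data. Finally, Schaden and Ullmann (2020) study linear estimators of a single expectation under a bound on the number of models per random input, which they call the *coupling number*. We adopt this term. To our knowledge, the coupling number needed to learn a function has not been determined before.

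After an introductory example, Section 2 describes the networks and states the complexity theorems. Sections 3 and 4 contain extensions and a conclusion. Appendix A collects the mathematical background and Appendix B the proofs.

### 1.1 Introductory example

The following calculation motivates the first theorem. Let the payoff be smooth, and allow $q\ge2$ simulations per path. Suppose we want the details of $\bar P$ that have width $\delta$ and first appear at step-width $h$. They are described by about $\delta^{-d}$ weights. A path can be spent in two ways:

- on $q$ inputs at one step-width, giving a difference of order $m=q-1$ with variance $\delta^{2m}$;
- on $\lfloor q/2\rfloor$ inputs at two step-widths, giving a difference of order $p=\lfloor q/2\rfloor-1$ of the level estimator, with variance $\delta^{2p}h^2$.

The better choice costs about $\epsilon^{-2}\delta^{-d}h^{-1}\min\{\delta^{2m},\delta^{2p}h^2\}$. This is largest at $h=\delta^{m-p}$, where it equals $\epsilon^{-2}\delta^{m+p-d}$. So the critical dimension should be $m+p\approx3q/2$. We will prove this, and in particular that no other use of the $q$ simulations does better.

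For five parameters, as in the example of Gerstner et al., and six derivatives in $y$, the exact complexities are as follows.

| use of a path | complexity |
|---|---|
| $q=1$ | $\epsilon^{-3}$ |
| one input, any number of step-widths | $\epsilon^{-2-5/6}$ |
| $q=2$ | $\epsilon^{-2-4/7}$ |
| $q=3$ | $\epsilon^{-2-3/8}$ |
| $q=4$ | $\epsilon^{-2-1/8}$ |
| $q=5$ | $\epsilon^{-2}(\log\epsilon)^2$ |
| $q\ge6$ | $\epsilon^{-2}$ |

## 2 Neural network training with shared paths

### 2.1 Models, learners and cost

Fix integers $d,D\ge1$ and $s>d$, and a number $R\ge1$. A $C^\infty$ function $f(x,t,y)$ is *regular* if each of its components satisfies

$$|\partial_t^i\partial_y^af|\le R(1+|x|),\qquad|\partial_x^b\partial_t^i\partial_y^af|\le R$$

for $i\le1$, $|a|\le s$ and $1\le|b|\le s+2$. Let $\mathcal F$ be the class of models with commutative noise for which $s_0,\mu,\sigma_i,\sigma_{ik}$ and $G$ are regular. For suitable $R$ it contains the geometric Brownian motion example of Gerstner et al., with $G=x-K$.

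There is an unlimited supply of independent Brownian paths. A *simulation* selects a path, an input $y$ and a level $l$. It costs $2^l$ and returns the *label* $U_l(y)$ on that path.

A *learner* knows $\mathcal F$ and $V$, but sees neither the coefficients nor the Brownian increments. It chooses simulations one after another, using the earlier labels and an independent random seed, and it may return to old paths. It stops almost surely and outputs a function $\hat{\mathcal N}$. The seed, the simulations and the labels form its *record*. As in Gerstner et al., we require

$$\mathbb E\big[\|\bar P-\hat{\mathcal N}\|_{L^1}^2\big]\le\epsilon^2\quad\text{for every model in }\mathcal F. \tag{2.1}$$

Let $C_q(\epsilon,V)$ be the infimum of the worst-case expected cost over all such learners that run at most $q$ simulations on each path. Define $C_{\rm single}(\epsilon,V)$ likewise for learners that use each path at one input only, on any number of levels. Multilevel Monte Carlo learning is of this second kind.

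Throughout, $\epsilon$ is sufficiently small. The positive constants $c,C$, and those in $\asymp$, may depend on $d,D,s,R,q$. We write $\|\cdot\|_\rho$ for the $L^\rho$-norm of a random variable.

### 2.2 Smooth payoffs

A smooth payoff can be included in $G$, so here $V=\mathrm{id}$, and we drop it from the notation.

#### 2.2.1 Error decomposition

Let $I_j$ be continuous piecewise polynomial interpolation on the dyadic cubes of side $2^{-j}$, with equidistant nodes and degree $s$ in each variable. Put $\Delta_0=I_0$ and $\Delta_j=I_j-I_{j-1}$. Lemma A.2 gives, for each $k\le s$, an expansion

$$\Delta_jg=\sum_{\lambda\in\Lambda_{j,k}}\lambda(g)\,\varphi_\lambda,$$

where for $j\ge1$ every $\lambda$ is a $k$-th difference along a coordinate axis. Each $\lambda$ involves at most $k+1$ inputs, and different $\lambda$ can be trained on different paths.

For $0\le j\le J$ and $l_j\le l\le L_j$ we use the network

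$$\mathcal N_{j,l}=\sum_\lambda\hat Y_{j,l,\lambda}\,\varphi_\lambda$$

with fixed hidden units $\varphi_\lambda$. The weight $\hat Y_{j,l,\lambda}$ is the mean, over $M_{j,l}$ fresh paths, of

$$\begin{cases}\lambda(U_{l_j}),\quad\lambda\in\Lambda_{j,m},&\text{for }l=l_j,\\ \lambda(U_l-U_{l-1}),\quad\lambda\in\Lambda_{j,p},&\text{for }l>l_j.\end{cases} \tag{2.2}$$

Equivalently, each weight is trained by stochastic gradient descent on half its squared residual, with learning rate $1/i$ in step $i$. The coupling number is at most $\max\{m+1,2p+2\}$. Note that the coarsest level $l_j$ depends on $j$: narrow details start from finer step-widths.

The sum $\hat{\mathcal N}=\sum_{j,l}\mathcal N_{j,l}$ has the error decomposition

$$\bar P-\hat{\mathcal N}=\sum_{j>J}\Delta_j\bar P+\sum_{j\le J}\Delta_j\big(\bar P-\mathbb E[U_{L_j}]\big)+\big(\mathbb E[\hat{\mathcal N}]-\hat{\mathcal N}\big) \tag{2.3}$$

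into an approximation error, a discretization error and a statistical error.

#### 2.2.2 Complexity theorem

We first record the complexities of the two existing designs.

**Lemma 2.1.** *We have $C_1(\epsilon)\asymp\epsilon^{-3}$ and $C_{\rm single}(\epsilon)\asymp\epsilon^{-2-d/s}$.*

**Theorem 2.2.** *Let $q\ge2$ and $d_q=\lfloor3q/2\rfloor-2$. Then*

$$C_q(\epsilon)\asymp\begin{cases}\epsilon^{-2},&\text{for }d<d_q,\\ \epsilon^{-2}(\log\epsilon)^2,&\text{for }d=d_q,\\ \epsilon^{-2-(d-d_q)/(s+\lceil q/2\rceil)},&\text{for }d>d_q.\end{cases}$$

*In particular, $C_q(\epsilon)=\mathcal O(\epsilon^{-2})$ if and only if $q\ge2+\lceil2d/3\rceil$. The upper bounds are attained by the networks of Section 2.2.1.*

*Proof of both statements.* See Appendices B.1 and B.2. ∎

The lower bounds already hold for scalar SDEs with additive noise. The case $q=2$ shows that always spending the second simulation on the coarser step-width is suboptimal: the excess exponent $d/s$ can be lowered to $(d-1)/(s+1)$.

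### 2.3 Lipschitz payoffs

High-order differences of $V(U)$ lose their small variance when $V$ is not smooth. A learner can instead interpolate $U$ locally on each path and apply $V$ afterwards. This takes exponentially many inputs, and the next theorem shows that the exponential growth is unavoidable. It uses the 1-Lipschitz payoff

$$V_*(x)=-\frac12\sum_{k\ge1}\frac{\cos(2^kx)}{k^2\,2^k}.$$

**Theorem 2.3.**

*(i) If $q\ge2\binom{2d}{d}$, then $C_q(\epsilon,V)\le C\epsilon^{-2}$ for every 1-Lipschitz $V$.*

*(ii) Let either $V=V_*$ and $r=d$, or $V(x)=\max\{x,0\}$ and $r=\lfloor d/3\rfloor\ge1$. Put $N=\binom{d+r}{d}$. If $D>2N$ and $q<N/(d+1)$, then $C_q(\epsilon,V)\ge c\,\epsilon^{-2-\vartheta}$ for some $\vartheta>0$.*

*Proof.* See Appendices B.3 and B.4. ∎

Hence the least coupling number that gives cost $\mathcal O(\epsilon^{-2})$ for all Lipschitz payoffs and all state dimensions lies between

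$$\frac1{d+1}\binom{2d}{d}\qquad\text{and}\qquad2\binom{2d}{d}.$$

For the call alone it is at least $(256/27)^{d/3-\mathcal O(\log d)}$, where $(256/27)^{1/3}>2.11$. With $d=15$ parameters, 12 simulations per path suffice for smooth payoffs, whereas the call needs at least 969.

## 3 Extensions

### 3.1 Uniform error

For $d<d_q$, the bound $\mathcal O(\epsilon^{-2})$ of Theorem 2.2 also holds with the $L^\infty$-norm in (2.1). This is proved at the end of Appendix B.1. The threshold $2+\lceil2d/3\rceil$ is therefore the same for every Lebesgue norm.

### 3.2 More smoothness

Suppose that $\mathcal F$ is restricted by bounds on all derivatives in $x,t,y$ up to some finite order $s'\ge s$. In Appendix B.2, condition (B.4) then becomes $C\eta\sum_j2^{s'(n_j+j)}\le1$. This still admits $j\asymp|\log\epsilon|$, so (B.6) gives the same threshold. In particular, extrapolation in the step-width cannot lower it.

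### 3.3 Calls on one asset

The lower bounds of Lemma 2.1 and Theorem 2.2 also hold for the call, for every $D\ge1$. In the models of Appendix B.2, $U(y)$ is normal with mean in $[-1,1]$ and a known variance that is bounded away from zero. The call price is a known function of the mean with derivative at least $c$. Clipping and inverting thus turns a learner for the call into one for the mean, with error at most $C\epsilon$.

### 3.4 Several paths per input

Averaging several independent paths at each input is covered by $C_{\rm single}$. Whatever the batch-sizes, training steps and network structures, it cannot improve on the order $\epsilon^{-2-d/s}$.

## 4 Conclusion

A price map can be learned at the order of cost of one price with a coupling number that does not depend on the accuracy. The number needed is exactly $2+\lceil2d/3\rceil$ for smooth payoffs, and exponential in $d$ for Lipschitz payoffs.

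Several questions remain. We have not determined the exact exponential rate for the call, nor its threshold in a fixed state dimension, since Theorem 2.3(ii) uses many factors. The upper bounds use explicit constructions and make no claim about training the hidden layers of a deep network. Finally, methods that inspect or transform the Brownian increments, such as antithetic sampling, lie outside our model.

## Appendix A. Mathematical background

### A.1 Discretization error

The first lemma is the usual strong convergence argument (Kloeden and Platen, 1992), applied to the parameter derivatives.

**Lemma A.1.** *For $2\le\rho<\infty$ and $|a|\le s$, uniformly on $\mathcal F$ and $Y$,*

$$\|\partial_y^aU_l\|_\rho\le C_\rho,\qquad\|\partial_y^a(U_{l+1}-U_l)\|_\rho+\|U-U_l\|_\rho\le C_\rho2^{-l}.$$

*Proof.* For regular $f$, the chain rule expresses $\partial_y^a[f(S(y),t,y)]$ as a function $f^a(X,t)$ of $X=(\partial_y^{a'}S)_{|a'|\le s}$. For $a\ne0$, it is $\partial_xf\cdot X^a$ plus terms involving only components of lower order. Thus

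$$|f^a(X,t)|\le C|X^a|+C\Big(1+\sum_{|a'|<|a|}|X^{a'}|\Big)^s,$$

$$|f^a(X,t)-f^a(\hat X,t)|\le C|X^a-\hat X^a|+C(1+|X|+|\hat X|)^s\sum_{|a'|<|a|}|X^{a'}-\hat X^{a'}|. \tag{A.1}$$

Let $X(t)$ solve the triangular system with coefficients $\mu^a,\sigma_i^a$ and initial values $\partial^as_0$, and put $\hat X_n^a=\partial_y^a\hat S_n$. By induction on $|a|$, the Burkholder–Davis–Gundy (BDG) inequality and Gronwall's lemma, both have bounded moments of all orders.

Differentiating $\sigma_{ik}=(\partial_x\sigma_k)\sigma_i$ gives $\sigma_{ik}^a=\sum_{a'}(\partial_{X^{a'}}\sigma_k^a)\sigma_i^{a'}$. So $\hat X$ is the Milstein scheme for $X$. The coefficients have one derivative in $t$ and two in $X$ of uniformly polynomial growth. By Itô's formula, $X(nh)$ therefore satisfies the Milstein recursion up to a martingale difference of $L^\rho$-norm $\mathcal O(h^{3/2})$ and a term of norm $\mathcal O(h^2)$.

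Put $e_n^a=\|X^a(nh)-\hat X_n^a\|_\rho$, and assume that the errors of lower order are $\mathcal O(h)$ for all $\rho$. Then (A.1), Hölder's inequality and BDG give

$$(e_n^a)^2\le Ch\sum_{i<n}(e_i^a)^2+Ch^2,$$

so $e_n^a\le Ch$. Applying (A.1) to $G$ shows that $\partial_y^aU_l$ is within $Ch$ of $G^a(X(1))$ in $L^\rho$, which implies the claims. ∎

### A.2 Interpolation

**Lemma A.2.** *For $0\le k\le s$ and $j\ge0$ we have $\Delta_jg=\sum_{\lambda\in\Lambda_{j,k}}\lambda(g)\varphi_\lambda$, where $|\Lambda_{j,k}|\le C2^{jd}$ and $\sum_\lambda|\varphi_\lambda|\le C$. Each $\lambda$ uses at most $k+1$ values of $g$, and for random $g$ of class $C^k$,*

$$\|\lambda(g)\|_\rho\le C2^{-jk}\max_{|a|\le k}\sup_y\|\partial^ag(y)\|_\rho.$$

*Proof.* For $j=0$ use point evaluations and the Lagrange basis.

Let $d=j=1$. Then $\Delta_1g$ is a linear function of $2s+1$ equidistant values of $g$, and it vanishes if these lie on a polynomial of degree less than $k$. Such vectors of values form exactly the kernel of the map to their $k$-th differences. Hence $\Delta_1$ factors through this map. Rescaling to each cell of length $2^{1-j}$ treats all $j\ge1$.

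For general $d$, insert this into the identity

$$I_j^{\otimes d}-I_{j-1}^{\otimes d}=\sum_{i=1}^dI_j^{\otimes(i-1)}\otimes(I_j-I_{j-1})\otimes I_{j-1}^{\otimes(d-i)}$$

for the univariate operators, and expand the other factors in their Lagrange bases. The resulting $\varphi_\lambda$ are bounded and have bounded overlap. Each $\lambda$ is a $k$-th difference with spacing $2^{-j}/s$, hence a $k$-fold integral of a $k$-th derivative. Minkowski's inequality completes the proof. ∎

We also use Kergin interpolation (Kergin, 1980; Micchelli, 1980). For $y_0,\dots,y_k\in Y$ and $f\in C^k(Y)$, the polynomial

$$y\mapsto\sum_{i=0}^k\int_{\Sigma_i}\mathrm D^if\Big(y_0+\sum_{n=1}^it_n(y_n-y_0)\Big)[y-y_0,\dots,y-y_{i-1}]\,\mathrm dt, \tag{A.2}$$

with $\Sigma_i$ the standard simplex, has degree at most $k$ and agrees with $f$ at the nodes. By (A.2), its coefficients are at most $C\|f\|_{C^k}$, however the nodes are placed.

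### A.3 Statistical error

Let $\theta$ range over sign vectors $(\theta_Q)$, and let $\theta^Q$ be $\theta$ with the sign at $Q$ reversed. Given a model for each $\theta$, write $\mathrm{KL}(\theta,\theta^Q)$ for the Kullback–Leibler divergence between the laws of the record. Write $\operatorname{avg}$ for the uniform average over $\theta$. The next lemma is a form of Assouad's lemma (see Tsybakov, 2009).

**Lemma A.3.** *Let $\pi_Q\ge0$ sum to one, and let $\ell_Q(\theta)\ge0$ be functions of the record with $\ell_Q(\theta)+\ell_Q(\theta^Q)\ge g$. If*

$$\mathcal K:=\operatorname{avg}\sum_Q\pi_Q\,\mathrm{KL}(\theta,\theta^Q)\le\tfrac12,$$

*then $\operatorname{avg}\sum_Q\pi_Q\,\mathbb E_\theta[\ell_Q(\theta)]\ge g/4$.*

*Proof.* We have $\mathbb E_\theta[\ell_Q(\theta)]+\mathbb E_{\theta^Q}[\ell_Q(\theta^Q)]\ge g(1-\mathrm{TV})$, where TV is the total variation distance of the two laws. By the inequalities of Pinsker and Jensen, its weighted average is at most $1/2$. ∎

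The divergence of the full record is the increasing limit of the divergences of its finite initial parts. In bounding it, we may thus assume that the number of simulations is bounded.

**Lemma A.4.** *Suppose that a simulation $z=(y,l)$ returns $f(z)+\int_0^1g_z\,\mathrm dW$ in one model and $f'(z)+\int_0^1g_z\,\mathrm dW$ in another, with deterministic $g_z$. For every admissible set $Z$ of simulations on one path, suppose that*

$$\mathcal E(Z)=\min\big\{\|u\|_{L^2}^2:\ \langle g_z,u\rangle=f(z)-f'(z)\text{ for all }z\in Z\big\}$$

*is finite. Then the divergence of the records is $\frac12\sum_k\mathbb E[\mathcal E(Z_k)]$, where $Z_k$ is the set used on path $k$ and the expectation refers to the first model.*

*Proof.* Let $z$ be run on a path that has already been used for $Z$. Let $g^\perp$ be the component of $g_z$ orthogonal to the $g_{z'}$ with $z'\in Z$, and let $u$ satisfy the constraints for $Z\cup\{z\}$. Given the record so far, the new label is normal with variance $\|g^\perp\|^2$ in both models. The two means differ by $\langle g^\perp,u\rangle$.

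Now $\mathcal E(Z)$ is the squared norm of the projection of $u$ onto the span of the $g_{z'}$, and similarly for $Z\cup\{z\}$. So the conditional divergence is $\frac12(\mathcal E(Z\cup\{z\})-\mathcal E(Z))$, also when $g^\perp=0$. Sum by the chain rule. ∎

### A.4 A sublevel set estimate

The last lemma bounds the set of inputs at which $q$ values can predict a random polynomial. Inequality (A.3) is a nonconcentration inequality of the kind studied by Gressman (2019). We prove it directly, placing nodes on hyperplanes as in Radon (1948).

**Lemma A.5.** *Let $r\ge1$, $N=\binom{d+r}{d}$ and $e(y)=c_0(y^a)_{|a|\le r}$ with $c_0>0$. Let $0<\gamma<(1-q/N)(d+1)/r$. Then, uniformly over subspaces $E\subset\mathbb R^N$ of dimension at most $q$ and over $t>0$,*

$$\big|\{y\in Y:\operatorname{dist}(e(y),E)\le t\}\big|\le C_\gamma t^\gamma.$$

*Proof.* Put $n_{d,r}=\sum_{|a|\le r}a_1$. The symmetry among $a_1,\dots,a_d$ and $r-|a|$ gives $n_{d,r}=Nr/(d+1)$. We claim that for $\delta>0$ and $r\ge0$, every compact $\Omega\subset Y$ of positive measure contains points $y^{(1)},\dots,y^{(N)}$ with

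$$\big|\det\big((y^{(i)})^a\big)_{i,a}\big|\ge c_\delta|\Omega|^{(1+\delta)n_{d,r}}. \tag{A.3}$$

The case $r=0$ is trivial. For $d=1$, a greedy choice gives $r+1$ points at mutual distance at least $|\Omega|/(4r)$, and Vandermonde's formula applies.

For $d\ge2$, let $X_v$ be the set of first coordinates over which the section of $\Omega$ has measure at least $v$. With $\omega=\sup_vv|X_v|$,

$$|\Omega|=\int_0^1|X_v|\,\mathrm dv\le\int_0^1\min\{1,\omega/v\}\,\mathrm dv=\omega(1-\log\omega).$$

So some $v$ satisfies $v|X_v|\ge c|\Omega|^{1+\delta}$. Choose $x_0,\dots,x_r\in X_v$ at mutual distance at least $c|X_v|$. In the section over $x_k$, choose points by the induction hypothesis for degree $r-k$.

Replace $y_1^{a_1}$ by $\prod_{i<a_1}(y_1-x_i)$ in each monomial. This preserves the determinant and makes the matrix block triangular. The $k$-th diagonal block is the matrix of the $k$-th section, multiplied by $\prod_{i<k}(x_k-x_i)$. Since $\sum_kn_{d-1,r-k}=\sum_{|a|\le r}a_2=n_{d,r}$, the determinant has modulus at least

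$$c\,|X_v|^{n_{d,r}}\,v^{(1+\delta)n_{d,r}}\ge c\,|\Omega|^{(1+\delta)^2n_{d,r}}.$$

As $\delta$ is arbitrary, (A.3) follows.

Now let $\Omega$ be the set in the lemma, and enlarge $E$ to dimension $q$. In an orthonormal basis adapted to $E$, each $e(y^{(i)})$ has $N-q$ specified coordinates of modulus at most $t$, and the others are bounded. The determinant is thus at most $Ct^{N-q}$. Compare this with (A.3) for small $\delta$. ∎

## Appendix B. Proofs

In B.1 and B.2, put $(m,p)=(q-1,\lfloor q/2\rfloor-1)$ for $q\ge2$. Then $m+p=d_q$ and $m-p=\lceil q/2\rceil$. For $C_{\rm single}$, put $m=p=0$. The case $q=1$ is treated separately. The equivalence in Theorem 2.2 follows from its three cases, since $d<d_q$ means $q\ge2(d+3)/3$.

### B.1 Upper bounds in Lemma 2.1 and Theorem 2.2

Since $C_q$ is nonincreasing in $q$, we may assume $q\le2+\lceil2d/3\rceil$. Then $m\le d+1\le s$.

Let $j_*$ be the least integer for which $L=(s+m-p)j_*$ satisfies $2^{-L}\le c_1\epsilon$, with a small constant $c_1$. Choose

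$$J=\lfloor L/s\rfloor,\qquad L_j=\big\lceil L-sj+|j-j_*|/2\big\rceil,\qquad l_j=\min\{(m-p)j,\,L_j\}.$$

*Bias.* Lemmas A.1 and A.2 with $k=s$ give $|\Delta_j\bar P|\le C2^{-sj}$ and $|\Delta_j(\bar P-\mathbb E[U_l])|\le C2^{-sj-l}$. The first two terms of (2.3) are therefore bounded by

$$C2^{-L}+C\sum_j2^{-L-|j-j_*|/2}\le C2^{-L}.$$

*Variance.* By the same lemmas, the variables (2.2) have second moments at most $Cv_{j,l}$, where $v_{j,l_j}=2^{-2jm}$ and $v_{j,l}=2^{-2jp-2l}$ for $l>l_j$. One sample for every weight of $\mathcal N_{j,l}$ costs at most $Cw_{j,l}$, where $w_{j,l}=2^{jd+l}$. Use the allocation of Giles,

$$\Sigma=\sum_{j,l}\sqrt{v_{j,l}w_{j,l}},\qquad M_{j,l}=\Big\lceil4^L\,\Sigma\sqrt{v_{j,l}/w_{j,l}}\Big\rceil.$$

The weights are independent, so $\mathbb V[\hat{\mathcal N}(y)]\le C\sum v_{j,l}/M_{j,l}\le C4^{-L}$ for every $y$. This proves (2.1) if $c_1$ is small.

*Cost.* The cost is at most $C(4^L\Sigma^2+\sum w_{j,l})$. As $s\ge d+1$, we have $\sum w_{j,l}\le C2^{L+j_*/2}\le C4^L$. Levels $l>l_j$ occur only if $l_j=(m-p)j$. Hence in all cases

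$$v_{j,l}w_{j,l}=2^{j(d-2m)+l_j}\,2^{-(l-l_j)}. \tag{B.1}$$

The first exponent is at most $j(d-m-p)$. For $j>j_*$, the inequality $l_j\le L_j$ also bounds it by $j_*(d-m-p)-(j-j_*)/2+1$. Consequently

$$\Sigma\le C\sum_{j=0}^{j_*}2^{j(d-m-p)/2}.$$

Since $2^{j_*}\asymp\epsilon^{-1/(s+m-p)}$, this gives the upper bounds for $q\ge2$ and for $C_{\rm single}$.

For $q=1$, take $m=0$, $j_*=0$, the least $L$ with $2^{-L}\le c_1\epsilon$, and $l_j=L_j$. Only the first line of (2.2) occurs. The same estimates apply with $\Sigma\le C2^{L/2}$, so the cost is $\mathcal O(\epsilon^{-3})$.

*Uniform error.* Let $d<m+p$. Apply the Marcinkiewicz–Zygmund inequality with $\rho=4d$ to each weight, and bound the maximum of their errors by the $\ell^\rho$-norm. The sup-norm of $\mathcal N_{j,l}-\mathbb E[\mathcal N_{j,l}]$ then has root mean square at most $C(2^{j/2}v_{j,l}/M_{j,l})^{1/2}$.

By (B.1), the numbers $z_{j,l}=(2^{j/2}v_{j,l}w_{j,l})^{1/3}$ have a bounded sum. With $M_{j,l}=\lceil4^Lz_{j,l}/w_{j,l}\rceil$, the statistical error is at most $C2^{-L}\sum z_{j,l}$ and the cost is at most $C4^L$. ∎

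### B.2 Lower bounds in Lemma 2.1 and Theorem 2.2

Write $\lfloor t\rfloor_l=2^{-l}\lfloor2^lt\rfloor$ and $b_n(t)=1-\cos(2^n\pi t)$ for $n\ge1$. Summing roots of unity gives

$$\int_0^1b_n(\lfloor t\rfloor_l)\,\mathrm dt=1_{l\ge n},\qquad\int_0^1b_n(t)\,\mathrm dt=1. \tag{B.2}$$

We use scalar models with $s_0=0$, $G=x$ and coefficients independent of $x$. Any further coordinates are set to zero.

**Step 1: the volatility.** Fix $k$ so large that each multi-index $|a|\le m$ can be assigned two cells of its own of the form $[2i\,2^{-k},(2i+2)2^{-k}]$. Let $T_a,T_a'$ be their subintervals $[(2i+1)2^{-k},(2i+\frac32)2^{-k})$. Let $\chi_a,\chi'_a\ge0$ be smooth, supported in the interiors of the respective cells, and equal to one on $T_a,T_a'$. For small $c_0$ the function

$$\sigma(t,y)=c_0\sum_{|a|\le m}y^a\big(\chi_a(t)+t\chi'_a(t)\big)$$

is regular. The noise in $U_l(y)$ is $\int g_{y,l}\,\mathrm dW$ with $g_{y,l}(t)=\sigma(\lfloor t\rfloor_l,y)$. It vanishes for $l<k$. For $l\ge k$, rounding down maps each $T_a$ and $T'_a$ into itself.

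Let $r_n(t)$ be $1$ or $-1$ according as the $n$-th binary digit of $t$ is $1$ or $0$. For $n\ge k+2$, the mean of $\lfloor t\rfloor_l\,r_n(t)$ over $T_a'$ is $2^{-n-1}1_{l\ge n}$. For a polynomial $\phi=\sum_{|a|\le m}\phi_ay^a$, define

$$u_\phi=\sum_a\frac{\phi_a1_{T_a}}{c_0|T_a|},\qquad u_{\phi,n}=2^{n+1}r_n\sum_a\frac{\phi_a1_{T'_a}}{c_0|T'_a|}.$$

Their $L^2$-norms are at most $C\max_a|\phi_a|$ and $C2^n\max_a|\phi_a|$. For $l\ge k$,

$$\langle g_{y,l},u_\phi\rangle=\phi(y),\qquad\langle g_{y,l},u_{\phi,n}\rangle=\phi(y)1_{l\ge n}. \tag{B.3}$$

**Step 2: the drifts.** Let $\psi\ne0$ be smooth, of mean zero and supported in $(0,1)^d$. For a dyadic cube $Q$, let $\psi_Q$ be its copy on $Q$, with the same height. Let $\mathcal Q_j$ be the set of half-open dyadic cubes of side $2^{-j}$.

Let $\mathcal J$ be a finite set of nonnegative multiples of a large constant integer $K$. Put $n_j=k+2+(m-p)j$ and

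$$\mu_\theta(t,y)=\eta\sum_{j\in\mathcal J}b_{n_j}(t)\sum_{Q\in\mathcal Q_j}\theta_Q\psi_Q(y).$$

These drifts are regular and bounded by one provided that

$$C\eta\sum_{j\in\mathcal J}2^{n_j+sj}\le1. \tag{B.4}$$

The price is $\bar P_\theta=\eta\sum_Q\theta_Q\psi_Q$. By (B.2), reversing the sign at $Q\in\mathcal Q_j$ changes the mean of $U_l(y)$ by $f(y)1_{l\ge n_j}$, where $f=\pm2\eta\psi_Q$.

**Step 3: the information in one path.** Fix $Q\in\mathcal Q_j$ and a set $Z$ of simulations on one path. Let $A$ consist of those with $l\ge n_j$, and $B$ of those with $k\le l<n_j$. Simulations with $l<k$ impose no constraint in Lemma A.4. If no input of $A$ lies in $Q$, then $\mathcal E(Z)=0$. We claim that in every case

$$\mathcal E(Z)\le C\eta^22^{2jm}. \tag{B.5}$$

Let $\phi_A$, $\phi_B$ and $\phi_{A\cup B}$ be the Kergin interpolants of $f$ at the respective sets of inputs, with $\phi_\emptyset=0$. An interpolant at no more than $i+1$ nodes has coefficients at most $C\eta2^{ji}$.

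If $A$ has at most $p+1$ inputs, take $u=u_{\phi_A,n_j}$. For single-input learners this case always applies. Otherwise $B$ has at most $\lfloor q/2\rfloor=p+1$ inputs, and we take

$$u=u_{\phi_{A\cup B}-\phi_B}+u_{\phi_B,n_j}.$$

By (B.3), in both cases $\langle g_{y,l},u\rangle$ equals $f(y)$ on $A$ and zero on $B$. Moreover,

$$\|u\|_{L^2}\le C\eta\,(2^{jm}+2^{n_j+jp})\le C\eta2^{jm}.$$

This proves (B.5).

Let $M_Q$ count all simulations with $y\in Q$ and $l\ge n_j$. Lemma A.4 gives $\mathrm{KL}(\theta,\theta^Q)\le C\eta^22^{2jm}\mathbb E_\theta[M_Q]$. In each application below, the $n_j$ with $j\in\mathcal J$ are distinct. Then $\sum_j\sum_{Q\in\mathcal Q_j}2^{n_j}M_Q$ is at most twice the cost. Let $\mathcal C$ be the worst-case expected cost of the learner. With $\pi_Q=|Q|/|\mathcal J|$ we obtain

$$\mathcal K\le\frac{C\eta^2\,\mathcal C}{|\mathcal J|}\max_{j\in\mathcal J}2^{-j(d-m-p)}.$$

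**Step 4: the error.** Suppose that $\mathcal K\le1/2$. Let $\theta$ be uniformly distributed, and draw $\theta'$ from its conditional law given the record, conditionally independently of $\theta$. Put

$$F_j=\sum_{Q\in\mathcal Q_j}(\theta_Q-\theta'_Q)\psi_Q,\qquad F=\sum_{j\in\mathcal J}F_j.$$

Apply Lemma A.3 with $g=1$ and $\ell_Q(\theta)$ the conditional probability that $\theta_Q'$ differs from $\theta_Q$. It gives $\sum_j\mathbb E\|F_j\|_{L^2}^2\ge\|\psi\|_{L^2}^2|\mathcal J|$.

For $j<j'$, the function $F_j$ is $C2^j$-Lipschitz, while $F_{j'}$ is bounded and has mean zero on each cube of $\mathcal Q_{j'}$. So $|\langle F_j,F_{j'}\rangle|\le C2^{j-j'}$. For large $K$ it follows that $\mathbb E\|F\|_{L^2}^2\ge c|\mathcal J|$.

Both $\theta$ and $\theta'$ are uniform, so Khintchine's inequality gives $\mathbb E\|F\|_{L^4}^4\le C|\mathcal J|^2$. By Hölder's inequality,

$$\mathbb E\|F\|_{L^1}\ge\frac{(\mathbb E\|F\|_{L^2}^2)^{3/2}}{(\mathbb E\|F\|_{L^4}^4)^{1/2}}\ge c|\mathcal J|^{1/2}.$$

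On the other hand, $(\theta,\hat{\mathcal N})$ and $(\theta',\hat{\mathcal N})$ have the same law, so (2.1) implies $\eta\,\mathbb E\|F\|_{L^1}\le2\epsilon$. For $\eta=C_1\epsilon|\mathcal J|^{-1/2}$ with a large constant $C_1$, this is a contradiction. Hence $\mathcal K>1/2$, and therefore, subject to (B.4),

$$\mathcal C\ge c\,\epsilon^{-2}|\mathcal J|^2\min_{j\in\mathcal J}2^{j(d-m-p)}. \tag{B.6}$$

**Step 5: the cases.**

(a) If $d<m+p$, take $\mathcal J=\{0\}$.

(b) If $d=m+p$, take all multiples $j$ of $K$ with $2^{(s+m-p)j}\le\epsilon^{-1/2}$. Then $|\mathcal J|\asymp|\log\epsilon|$. This case does not arise for $C_{\rm single}$, so $m>p$ and the $n_j$ are distinct.

(c) If $d>m+p$, take $\mathcal J=\{j\}$ with the largest $j$ allowed by (B.4). Then $2^j\asymp\epsilon^{-1/(s+m-p)}$.

In each of these cases, (B.6) is the asserted bound.

(d) For $q=1$, take $m=0$ and $\mathcal J=\{0\}$, and replace $n_0$ by the largest level allowed by (B.4). Then $2^{n_0}\asymp\epsilon^{-1}$. A path carries only one simulation. If $l<n_0$, then $\mathcal E(Z)=0$. Otherwise $u=u_\phi$ with constant $\phi$ gives $\mathcal E(Z)\le C\eta^2$. So $\mathcal K\le C\eta^22^{-n_0}\mathcal C$, and Step 4 yields $\mathcal C\ge c\epsilon^{-3}$. ∎

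### B.3 Proof of Theorem 2.3(i)

Fix $\binom{2d}{d}$ nodes in $Y$ that are unisolvent for polynomials of total degree at most $d$. For $Q\in\mathcal Q_j$, let $F_Q$ be the polynomial that interpolates $U_{(d+1)j}$ at these nodes, rescaled to $Q$. Taylor's formula and Lemma A.1 give

$$\|F_Q(y)-U(y)\|_2\le C2^{-(d+1)j},\qquad y\in Q.$$

Put $H_Q=V(F_Q)$ for $j=0$. For $j\ge1$, put $H_Q=1_Q\,(V(F_Q)-V(F_{Q'}))$, where $Q'$ is the parent cube and both terms use the same path. A sample of $H_Q$ needs at most $2\binom{2d}{d}$ simulations. It costs at most $C2^{(d+1)j}$, and its pointwise variance is at most $C2^{-2(d+1)j}$.

Let $J$ be minimal with $2^{-(d+1)J}\le c_1\epsilon$. For each $j\le J$ and $Q\in\mathcal Q_j$, average

$$M_j=\big\lceil(c_1\epsilon)^{-2}2^{-(2d+3/2)j}\big\rceil$$

samples of $H_Q$ on fresh paths. Let $\hat{\mathcal N}$ be the sum of all these averages.

The expectations telescope, so the bias is at most $Cc_1\epsilon$. The pointwise variance is at most $C(c_1\epsilon)^2\sum_j2^{-j/2}$. Thus (2.1) holds for small $c_1$. The cost is at most

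$$C\sum_{j\le J}2^{(2d+1)j}M_j\le C\epsilon^{-2}+C2^{(2d+1)J}\le C\epsilon^{-2}.\qquad∎$$

### B.4 Proof of Theorem 2.3(ii)

Put $\kappa_0=1$ for $V_*$ and $\kappa_0=2$ for the call. The assumption on $q$ gives

$$(1-q/N)(d+1)/r>d/r\ge2\kappa_0-1.$$

We can therefore fix $\gamma$ as in Lemma A.5, together with $\kappa>\kappa_0$ and $\delta>0$, such that

$$\gamma+1-\delta>2\kappa. \tag{B.7}$$

Let $\tau=2^{-n}$ be the smallest power of two for which $\eta:=5\epsilon\tau^{-\kappa}$ satisfies $\eta\le\tau^{2d+s+4}$. Then $\tau$ has the order of a positive power of $\epsilon$. Put $\bar\eta=\eta\tau^{-d}$. Since $\gamma<d+1$, we have $\bar\eta^2\le\tau^\gamma$, and also $\tau\bar\eta^2\le\eta\tau^3$.

**Step 1: the models.** Take $e(y)$ from Lemma A.5, with $c_0$ so small that $|e|\le1$. For $Q\in\mathcal Q_n$ with centre $y_Q$, and for $x\in\mathbb R^N$, set

$$f_Q(x)=e(y_Q)\sin\big(\langle x,e(y_Q)\rangle/\tau\big),\qquad f_\theta=\eta\sum_Q\theta_Qf_Q.$$

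Here we allow $\theta_Q\in[-1,1]$. Then $|f_\theta|\le\bar\eta$, and the partial derivatives of $f_\theta$ up to order $s+2$ are bounded by one.

Let $b=\tau b_n/4$. The state $(X,Z,H)\in\mathbb R^{2N+1}$ starts at zero and follows

$$\mathrm dX=\mathrm dW,\qquad\mathrm dZ=b(t)\,\mathrm d\tilde W,\qquad\mathrm dH=b(t)\,\mathrm dt,$$

with independent $N$-dimensional Brownian motions $W$ and $\tilde W$. The underlying is

$$G=\big\langle X+Z+\chi(H)f_\theta(X),\,e(y)\big\rangle,$$

where $\chi$ is a fixed smooth function of compact support that equals the identity on $[0,1]$. For a small constant $c_0$, these models lie in $\mathcal F$.

With $\xi=W(1)$ and $B(t)=\tilde W(t)+tf_\theta(\xi)$, the labels are

$$U_l(y)=\Big\langle\xi+\int_0^1b(\lfloor t\rfloor_l)\,\mathrm dB(t),\ e(y)\Big\rangle. \tag{B.8}$$

The integral vanishes for $l<n$.

**Step 2: the prices are separated.** Fix $Q$ and $y\in Q$. Put $A=\langle\xi+Z(1),e(y)\rangle$ and $A'=\langle\xi,e(y_Q)\rangle$. These variables are centred and jointly normal, with $\mathbb V[A]\asymp1$, nonnegative covariance and $\|A-A'\|_2\le C\tau$. Since $H(1)=\tau/4$,

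$$\bar P_\theta(y)=\mathbb E\Big[V\Big(A+\frac\tau4\langle f_\theta(\xi),e(y)\rangle\Big)\Big].$$

The variable $\langle Z(1),e(y)\rangle$ is independent of $\xi$ and has standard deviation of order $\tau$. Averaging over it replaces $V$ by a function whose second derivative is at most $C/\tau$ in modulus. By Taylor's formula, changing $\theta_Q$ from $-1$ to $1$ therefore changes $\bar P_\theta(y)$ by

$$\frac{\eta\tau}2\langle e(y_Q),e(y)\rangle\,\Gamma+\mathcal O(\tau\bar\eta^2),\qquad\Gamma=\mathbb E[V'(A)\sin(A'/\tau)].$$

Here $\langle e(y_Q),e(y)\rangle\ge c_0^2$. It remains to bound $\Gamma$ from below.

For $V_*$ we have $V_*'(x)=\frac12\sum_kk^{-2}\sin(2^kx)$, and

$$\mathbb E[\sin(2^kA)\sin(2^nA')]=\tfrac12\Big(\exp\big(-\tfrac12\mathbb V[2^kA-2^nA']\big)-\exp\big(-\tfrac12\mathbb V[2^kA+2^nA']\big)\Big).$$

This is nonnegative for all $k$, and at least $c$ for $k=n$. So $\Gamma\ge c/n^2$.

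For the call, write $A'=\alpha A+A''$ with $A''$ independent of $A$. Then $|\alpha-1|+\|A''\|_2\le C\tau$. If $\phi$ is the density of $A$, two integrations by parts give

$$\Gamma=\exp\Big(-\frac{\mathbb V[A'']}{2\tau^2}\Big)\int_0^\infty\sin(\alpha x/\tau)\phi(x)\,\mathrm dx=\exp\Big(-\frac{\mathbb V[A'']}{2\tau^2}\Big)\Big(\frac{\tau\phi(0)}\alpha+\mathcal O(\tau^2)\Big)\ge c\tau.$$

In both cases, for small $\epsilon$ and all sign vectors $\theta$,

$$|\bar P_\theta-\bar P_{\theta^Q}|\ge\eta\tau^\kappa=5\epsilon\quad\text{on }Q.$$

Apply Lemma A.3 with $\pi_Q=|Q|$ and $\ell_Q(\theta)=|Q|^{-1}\int_Q|\bar P_\theta-\hat{\mathcal N}|$. It shows that (2.1) forces

$$\mathcal K>1/2. \tag{B.9}$$

**Step 3: the likelihood.** We enlarge the record, which can only increase $\mathcal K$. Every simulation at $y$ now reveals $\langle\xi,e(y)\rangle$. If $l\ge n$, it also reveals the whole of $B$, and we call the path *fine*. By (B.8), the labels are functions of the enlarged record that do not depend on $\theta$.

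For $\theta=0$, the vector $\xi$ and the Brownian motion $B$ are independent. By the Cameron–Martin formula, the law of $(\xi,B)$ under $\theta$ has the relative density

$$\mathcal D_\theta(\xi,\zeta)=\exp\big(\langle f_\theta(\xi),\zeta\rangle-\tfrac12|f_\theta(\xi)|^2\big),\qquad\zeta=B(1).$$

Let $E_k$ be the span of the vectors $e(y)$ used on path $k$, so that $\dim E_k\le q$. Under $\theta=0$, induction over the simulations shows that the paths remain independent given the record. The conditional law $\nu_k$ of $\xi_k$ has a known component in $E_k$ and a standard normal component in $E_k^\perp$. An unrevealed $B_k$ remains an independent Brownian motion.

The likelihood of the record relative to $\theta=0$ is therefore $\prod_k\mathcal L_{\theta,k}$, where

$$\mathcal L_{\theta,k}=\int\mathcal D_\theta(x,\zeta_k)\,\nu_k(\mathrm dx)$$

for fine paths, and $\mathcal L_{\theta,k}=1$ for the others.

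Put $T_{k,Q}=\log(\mathcal L_{\theta,k}/\mathcal L_{\theta^Q,k})$. Replacing $\theta$ by $\theta^Q$ in the $k$-th factor alone gives the likelihood of the experiment in which only path $k$ is altered. Hence $\mathbb E_\theta[\exp(-T_{k,Q})]=1$. Since $x+\exp(-x)-1\le x^2\exp|x|$, we obtain

$$\mathrm{KL}(\theta,\theta^Q)=\sum_k\mathbb E_\theta[T_{k,Q}]\le\sum_k\mathbb E_\theta\big[T_{k,Q}^2\exp|T_{k,Q}|\big]. \tag{B.10}$$

**Step 4: the information in one path.** Consider a fine path and drop the index $k$. We have

$$\partial_{\theta_Q}\log\mathcal L_\theta=\eta\int\langle f_Q(x),\zeta-f_\theta(x)\rangle\,\tilde\nu(\mathrm dx),$$

where $\tilde\nu$ is the probability measure proportional to $\mathcal D_\theta\,\nu$. In particular $|T_Q|\le1+|\zeta|$.

The oscillation of $\log\mathcal D_\theta(\cdot,\zeta)$ is at most $2\bar\eta(1+|\zeta|)$. Thus $\mathrm d\tilde\nu/\mathrm d\nu\ge1-2\bar\eta(1+|\zeta|)$, and the total variation distance of $\tilde\nu$ and $\nu$ is at most $2\bar\eta(1+|\zeta|)$. The Gaussian characteristic function gives

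$$\Big|\int f_Q\,\mathrm d\nu\Big|\le\omega_Q:=\exp\Big(-\frac{\operatorname{dist}(e(y_Q),E)^2}{2\tau^2}\Big).$$

Integrating the derivative over $\theta_Q\in[-1,1]$ now yields

$$|T_Q|\le C\eta(1+|\zeta|)^2(\omega_Q+\bar\eta).$$

The function $y\mapsto\operatorname{dist}(e(y),E)$ is Lipschitz, uniformly in $E$. By Lemma A.5, for each integer $i\ge1$, the cubes with $\operatorname{dist}(e(y_Q),E)\le i\tau$ have total volume at most $C(i\tau)^\gamma$. Summing against $\exp(-(i-1)^2)$ gives $\sum_Q|Q|\,\omega_Q^2\le C\tau^\gamma$. This holds for every $E$, hence also for an adaptively chosen one. For every path $k$ we conclude that

$$\sum_Q|Q|\,T_{k,Q}^2\exp|T_{k,Q}|\le C\eta^2\tau^\gamma\exp(2|\zeta_k|)\,1_{\{k\text{ fine}\}}. \tag{B.11}$$

**Step 5: the cost.** Distinguishing whether $\exp(2|\zeta_k|)$ exceeds $\tau^{-\delta}$, we have

$$\exp(2|\zeta_k|)\,1_{\{k\text{ fine}\}}\le\tau^{-\delta}1_{\{k\text{ fine}\}}+\tau\exp\big(2(1+1/\delta)|\zeta_k|\big)1_{\{k\text{ used}\}}.$$

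Whether path $k$ is used at all is independent of that path, and $|\zeta_k|\le|\tilde W_k(1)|+1$. So the last term has expectation at most $C\tau\,\mathbb P_\theta(k\text{ used})$.

A used path costs at least $1$, and a fine path at least $1/\tau$. If $\mathcal C$ is the worst-case expected cost, summing (B.11) over $k$ and using (B.10) gives

$$\mathcal K\le C\eta^2\tau^{\gamma+1-\delta}\,\mathcal C.$$

Together with (B.9) and $\eta=5\epsilon\tau^{-\kappa}$, this shows that

$$\mathcal C\ge c\,\epsilon^{-2}\,\tau^{-(\gamma+1-\delta-2\kappa)}.$$

By (B.7) the exponent of $\tau$ is negative. Since $\tau$ has the order of a positive power of $\epsilon$, the theorem follows. ∎
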